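# Faithful In, Faithful Out: Branch-Free Summation under Arbitrary Faithful Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Faithful rounding of two-term sums is enough to obtain faithful rounding of long sums without any test. For binary precision $p$ and $2\le n\le 2^{p-8}-2$, we construct a straight-line program of $O(n^3)$ additions, subtractions and exact power-of-two scalings that returns a faithful rounding of $x_1+\dots+x_n$, whichever way each operation is rounded. Provided that underflow is gradual and nothing overflows, the operands are arbitrary. Under ideal stochastic rounding, the output is distributed exactly as one stochastic rounding of the exact sum.

We also prove two limits, for an unbounded exponent range and arbitrary faithful rounding. On scale-invariant domains containing $(1,\pm1)$, no straight-line program of additions, multiplications and fused multiply-adds yields a faithful sum and its exact error on more pairs than FastTwoSum does with its operands ordered. And summing three numbers with relative error below 1, by additions and subtractions alone, takes more than $p$ operations.

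## 1 Introduction

Most accurate summation algorithms rest on the recovery of rounding errors. The basic tool is Dekker's FastTwoSum [3], in which $\oplus$ and $\ominus$ are rounded addition and subtraction.

```
FastTwoSum(a, b):
    x = a ⊕ b;   z = x ⊖ a;   y = b ⊖ z
    return x, y
```

Under round-to-nearest and for $|a|\ge|b|$, this is an *error-free transformation* (EFT): $x+y=a+b$.

Many arithmetics promise less. Directed rounding, round-to-odd, double rounding and stochastic rounding are all *faithful*: an inexact result is replaced by one of its two floating-point neighbors, but not necessarily the closer one. An algorithm that is correct for every choice of neighbors serves all of these arithmetics, even if the mode is unknown or changes during the computation.

Park, Lim and Nagarakatte [1] give conditions under which FastTwoSum is an EFT for every such choice. Their conditions admit exponent differences up to $2p-1$, and they suggest building summation and dot-product algorithms for other rounding modes on such results. This raises two questions. Can a longer branch-free program remove the conditions on the operands? If not, can sums still be computed accurately for all operands?

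The difficulty is that a faithful adder may inflate an arbitrarily small addend to a full unit in the last place. A later cancellation can leave this spurious unit as the dominant term, and each attempt to correct it can create another. We know of no earlier branch-free program, of size independent of the exponent range, that computes even $a+b+c$ with relative error below 1 in this setting.

This paper answers both questions.

- **The conditions on FastTwoSum cannot be removed (Theorem 2).** Assume an unbounded exponent range. Suppose that a program of additions, multiplications and fused multiply-adds (FMAs) always returns a faithful sum and its exact error on a scale-invariant domain containing $(1,\pm1)$. Then FastTwoSum, with the larger operand first, does the same on that domain.
- **Accurate summation needs no such conditions (Theorem 1).** For $2\le n\le2^{p-8}-2$, one program of $O(n^3)$ additions, subtractions and scalings returns a faithfully rounded sum for all operands and all faithful roundings. In a bounded format it needs only gradual underflow and $3p$ binades of room below overflow.
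- **The program must depend on the precision (Theorem 3).** With additions and subtractions alone, our program has $O(pn^3)$ operations. For $n\ge3$ and an unbounded exponent range, more than $p$ are necessary.

The construction has two new ingredients. First, a spurious unit is a power of two, so it can be told apart from three times a power of two. This gives exact comparisons between powers of two, although the sign of the answer cannot be controlled. Second, the rounding choices themselves are made to place each small operand in at most one of more than $n$ time slots. Some slot is then free of spurious units, and at that moment the computation can jump across an exponent gap of any size.

The hidden constants are large. Theorem 1 settles what faithful rounding can guarantee, and we do not propose it as a fast routine.

## 2 Background

### 2.1 Definitions

Let $p\ge2$ and $\mathbb F=\{M2^e: M,e\in\mathbb Z,\ |M|<2^p\}$. The exponent range is unbounded unless stated otherwise. For real $r\ne0$, put $\mathrm{ufp}(r)=2^{\lfloor\log_2|r|\rfloor}$ and $\mathrm{ulp}(r)=2^{1-p}\mathrm{ufp}(r)$. A *faithful rounding* $\circ(r)$ is either $\mathrm{RD}(r)$, the largest float $\le r$, or $\mathrm{RU}(r)$, the smallest float $\ge r$.

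**Definition 1.** An *additive program* is a fixed finite list of instructions $a\oplus b=\circ(a+b)$ and $a\ominus b=\circ(a-b)$, whose operands are inputs or earlier results. A *general program* has instructions $\circ(\pm ab\pm c)$, whose operands may also be constants in $\mathbb F$. An *execution* is a choice of RD or RU for each instruction.

Every run with faithful roundings is an execution, and identical instructions may round differently. Our statements about programs hold in every execution. For $j\ge0$, the exact *scaling* $2^ja$ is one multiplication, or $j$ doublings in an additive program. Zero is available as $a\ominus a$.

**Definition 2.** A *token* is $0$ or a number $\pm2^e$. A *grid* is a nonnegative token $g$. For $g>0$, a number is *on grid* $g$ if it lies in $g\mathbb Z$, and $\lfloor r\rfloor_g$ and $\lceil r\rceil_g$ are the results of rounding $r$ down and up to $g\mathbb Z$. Every number is on grid $0$, and $\lfloor r\rfloor_0=\lceil r\rceil_0=r$. We write $I_g(r)=[\lfloor r\rfloor_g,\lceil r\rceil_g]$.

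For a token $c$, the number $3c=2c\oplus c$ is computed exactly.

### 2.2 Basic Properties

The following facts are immediate from the definitions.

**Property 1.** If $a\le r\le b$ with $a,b\in\mathbb F$, then $a\le\circ(r)\le b$.

**Property 2.** If $r$ is on grid $g$ and $|r|\le2^pg$, then $r\in\mathbb F$.

**Property 3.** If $g'\le g$ are grids, every number on grid $g$ is on grid $g'$, and $I_{g'}(r)\subseteq I_g(r)$.

**Property 4.** Multiplying all inputs of an additive program by $\pm2^e$ maps executions to executions, with all values multiplied by that factor.

## 3 Comparisons under Faithful Rounding

In this section and the next, $p\ge10$. We begin with routines that round to one bit and to a grid.

```
V(x)      = X ⊖ (X ⊖ x),  where X = 2^(p−1)·x
Tok(x)    = V(V(x))
Ext(x, σ) = (σ ⊕ x) ⊖ σ
Cut(x, d) = Ext(x, 3·2^(p−2)·d)
```

**Lemma 1.** *If $x\in\mathbb F$ is a token, then $\mathrm{Tok}(x)=x$. Otherwise $\mathrm{Tok}(x)$ has the sign of $x$ and magnitude $\mathrm{ufp}(x)$ or $2\,\mathrm{ufp}(x)$.*

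*Proof.* The case $x=0$ is clear. By Property 4, assume $1\le x<2$. Then $X$ is an integer in $[2^{p-1},2^p)$.

If $x=1$, both subtractions are exact and $V(x)=1$. If $X\ge2^{p-1}+2$, then $X-x$ lies between the consecutive floats $X-2$ and $X-1$, so $V(x)\in\{1,2\}$. If $X=2^{p-1}+1$, then $X-x$ lies between the consecutive floats $2^{p-1}-\frac12$ and $2^{p-1}$, so $V(x)\in\{1,\frac32\}$.

By the first two cases, a second application of $V$ fixes $1$ and $2$ and sends $\frac32$ to $1$ or $2$. ∎

**Lemma 2.** *Let $x\in\mathbb F$ and let $d$ be a token. If $d=0$ or $|x|\le2^{p-2}|d|$, then $\mathrm{Cut}(x,d)\in\{\lfloor x\rfloor_{|d|},\lceil x\rceil_{|d|}\}$.*

*Proof.* The case $d=0$ is clear. Otherwise $\sigma=3\cdot2^{p-2}d$ satisfies $2^{p-1}|d|\le|\sigma+x|\le2^p|d|$. The floats in this range are exactly the multiples of $d$, and $\sigma$ is one of them. The subtraction is exact by Property 2. ∎

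Cutting $3c$ to a grid coarser than $|c|$ gives a token, whichever way the rounding goes. Cutting it to any other grid leaves it close to $3c$. The following routines detect the difference.

```
T(c, d)    = Tok(q ⊖ Tok(q)),  where q = Cut(3c, d)
Less(c, d) = T(c, 4·T(c, d))
Geq(c, d)  = T(c, 2·Less(c, d))
Max(c, d)  = Geq(c, d) ⊕ Geq(d, 2c)
Min(c, d)  = Less(c, d) ⊕ Less(d, 2c)
```

**Lemma 3.** *Let $c$ and $d$ be tokens.*

*(i) $\mathrm{Less}(c,d)=\pm c$ if $|c|<|d|$, and it is $0$ otherwise.*

*(ii) $\mathrm{Geq}(c,d)=\pm c$ if $|c|\ge|d|$, and it is $0$ otherwise.*

*(iii) $|\mathrm{Max}(c,d)|=\max(|c|,|d|)$ and $|\mathrm{Min}(c,d)|=\min(|c|,|d|)$.*

*Proof.* Since $T(0,d)=0$, parts (i) and (ii) hold for $c=0$. Otherwise assume $c=1$ by Property 4. We first determine $T(1,d)$.

**Case 1: $|d|\ge2$.** Lemma 2 gives $q\in\{2,4\}$ if $|d|=2$, and $q\in\{0,|d|\}$ if $|d|\ge4$. Thus $q$ is a token and $T(1,d)=0$.

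**Case 2: $d=0$.** Here $q=3$ and $\mathrm{Tok}(q)\in\{2,4\}$, so $T(1,0)=\pm1$.

**Case 3: $0<|d|\le1$.** If $2^{p-2}|d|\ge4$, then $q=3$ by Lemma 2. Otherwise $|\sigma|\le6$, and the two operations of Ext err by less than $2^{4-p}$ and $2^{2-p}$. In both situations $|q-3|\le\frac12$. Hence $\frac12\le|q-\mathrm{Tok}(q)|\le\frac32$, and $T(1,d)$ is a token of magnitude $\frac12$, $1$ or $2$.

If $|d|>1$, the inner call in Less returns $0$, and Case 2 applies to the outer call. If $|d|\le1$, the second argument of the outer call has magnitude at least $2$, and Case 1 applies. This proves (i). Part (ii) follows from (i) by Cases 1 and 2.

For (iii), note that $|c|<|d|$ implies $|d|\ge2|c|$, while $|c|\ge|d|$ implies $|d|<2|c|$ unless $c=d=0$. So in each sum one term has the stated magnitude and the other is zero. ∎

Max extends to any number of arguments. As a first use of Lemma 3, we remove the bound on $|x|$ from Lemma 2 by switching off the shift $\sigma$ when $x$ is large.

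```
Round(x, G) = Ext(x, 6·Geq(G, Tok(x)))
```

**Lemma 4.** *Let $x\in\mathbb F$, let $G$ be a token, and put $g=2^{3-p}|G|$ and $h=\mathrm{Round}(x,G)$.*

*(i) $|x-h|\le g$, and $h$ is on grid $g/4$.*

*(ii) If $x$ is on grid $g$, then $h=x$.*

*(iii) If $|x|\le g$, then $h\in\{0,\mathrm{sign}(x)\,g\}$.*

*Proof.* Suppose $|\mathrm{Tok}(x)|\le|G|$, which is so whenever $|x|\le g$. Then $|x|\le2|G|=2^{p-2}g$ and $h=\mathrm{Cut}(x,\pm g)$, so Lemma 2 gives all three claims.

Otherwise the shift is $0$ and $h=x$. In this case $\mathrm{ufp}(x)\ge|\mathrm{Tok}(x)|/2\ge|G|$, so $\mathrm{ulp}(x)\ge g/4$. ∎

## 4 Faithful Summation for All Operands

Fix $n$ with $2\le n\le2^{p-8}-2$. Let $K=2^\kappa$ be the least power of two with $K\ge n+2$, and put

$$w=p-7-\kappa\ge1,\qquad J=2\kappa+9,\qquad \Sigma=x_1+\dots+x_n .$$

The algorithm keeps approximations $h_i$ of the inputs on a common grid, refines the grid, and adds up the changes in the $h_i$ exactly. The residuals $x_i-h_i$ need not be floats, so it uses only their approximate sizes.

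If every $h_i$ were a rounding of $x_i$, a tiny input could be rounded up to a full grid unit at every step. The grid could then shrink by only a bounded factor per step. The next routine prevents this.

```
Scatter(x, f):
    L = [ Cut(x, 2f) ]
    for j = 1, …, κ:
        replace each entry e of L by the two entries
            e′ = Cut(e, 2^(j+1)·f)   and   2e ⊖ e′
    return the K entries of L
```

**Lemma 5.** *Let $x\in\mathbb F$ and let $t$ be a value of $\mathrm{Tok}(x)$.*

*(i) If $f=0$, every entry of $\mathrm{Scatter}(x,f)$ equals $x$.*

*(ii) If $f=\pm t\ne0$, at most one entry is nonzero, and such an entry equals $2Kt$.*

*Proof.* For (i), $\mathrm{Cut}(e,0)=e$ and $2e\ominus e=e$.

For (ii), $x$ lies strictly between $0$ and $2t$, so the initial entry is $0$ or $2t$ by Lemma 2. At level $j$, a zero entry produces two zeros. An entry $e=2^jt$ produces $e'\in\{0,2e\}$, and hence the pair $(0,2e)$ or $(2e,0)$. ∎

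Here is the whole algorithm. All variables are shared, and all loop bounds depend only on $n$, so unrolling gives an additive program.

```
Step(e_1, …, e_n; Φ):
    R    = 16K·Max(Tok(x_1 ⊖ h_1), …, Tok(x_n ⊖ h_n))
    G    = Min(G, Max(R, Φ, 2·Tok(s)))
    h′_i = Round(e_i, G)                          for all i
    Δ    = (h′_1 ⊖ h_1) ⊕ … ⊕ (h′_n ⊖ h_n)
    h_i  = h′_i                                   for all i
    in the first pass, s = s ⊕ Δ;  in the second pass, record Δ

Phase:
    F_i = Less(2^(p−3)·K·t_i, G)                  for all i
    (e_i1, …, e_iK) = Scatter(x_i, Less(t_i, F_i))  for all i
    for k = 1, …, K:  Step(e_1k, …, e_nk; 2·Max(F_1, …, F_n))
    repeat J times:   Step(x_1, …, x_n; 0)

FaithfulSum(x_1, …, x_n):
    t_i = Tok(x_i),  h_i = 0                      for all i
    s = 0,  G = 2^(p−2)·Max(t_1, …, t_n)
    first pass:   run Phase n times
    Δ_0 = s,  s = 0
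    second pass:  run Phase n times, recording Δ_1, …, Δ_m
    y_m = 0
    for k = m, …, 1:  y_(k−1) = Δ_k ⊕ y_k
    return Δ_0 ⊕ y_0
```

The current grid is $g=2^{3-p}|G|$. In a given step, let $g$ and $g'$ be the grids before and after the update, and put

$$\rho=\max_i|x_i-h_i|,\qquad \tau=\max_i|\mathrm{Tok}(x_i\ominus h_i)|,\qquad \varphi=2^{3-p}|\Phi| ,$$

using the old values of $h_i$. Lemma 3 gives

$$g'=\min\bigl(g,\ \max(2^{-w}\tau,\ \varphi,\ 2^{4-p}|\mathrm{Tok}(s)|)\bigr).\tag{1}$$

In particular, the grid never increases.

Call $x_i$ *muted* in a phase if $0<K|t_i|<g$ at the start of that phase. The second argument of Scatter is $\pm t_i$ for muted inputs and $0$ for the others.

In the first $K$ steps of a phase, $\varphi$ is the maximum of $2K|t_i|$ over the muted inputs, or $0$ if there are none. Since $K|t_i|$ and $g$ are tokens, $\varphi\le g$ at the start of the phase. By (1), $\varphi\le g'$ throughout these $K$ steps.

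**Lemma 6.** *Initially and after every step, the following hold for the current grid $g$.*

*(i) $|x_i-h_i|\le g$, and $h_i$ is on grid $g/4$, for all $i$.*

*(ii) In the first pass, $s=\sum_ih_i$ and $|\Sigma|\le(2^{p-3}+2^{p-6})g$.*

*Moreover, every step computes $\Delta=\sum_i(h_i'-h_i)$ exactly and satisfies*

$$\tau\le g,\qquad n\rho\le2^{p-6}g'.\tag{2}$$

*Proof.* Initially $g=2\max_i|t_i|\ge\max_i|x_i|$, which gives (i) and (ii). Assume that they hold before a step.

By Property 1 and Lemma 1, $\mathrm{Tok}(x_i\ominus h_i)$ is a rounding of $x_i-h_i$ up or down to a token. Hence $\rho\le2\tau$, and $\rho\le g$ implies $\tau\le g$. If $g'=g$, then $\rho\le g'$. If $g'<g$, then (1) gives $\tau\le2^wg'$. Either way $\rho\le2^{w+1}g'$, so $n\rho\le2^{\kappa+w+1}g'=2^{p-6}g'$. This proves (2).

For (i), Lemma 4(i) covers every index with $e_i=x_i$. For any other index, $x_i$ is muted and $e_i\in\{0,2Kt_i\}$ by Lemma 5. Both $|x_i|$ and $|e_i|$ are then at most $\varphi\le g'$. Lemma 4(iii) gives $h_i'\in\{0,\mathrm{sign}(x_i)g'\}$, and (i) follows.

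The differences $h_i'-h_i$ and their partial sums are on grid $g'/4$. Their magnitudes are at most $n(\rho+g')\le2^{p-2}g'$. By Property 2, $\Delta$ is exact.

For (ii), the bound on $|\Sigma|$ is unchanged if $g'=g$. Otherwise (1) gives $|s|\le2|\mathrm{Tok}(s)|\le2^{p-3}g'$, and the bound follows from $|\Sigma|\le|s|+n\rho$ and (2). Finally, $s+\Delta=\sum_ih_i'$ is on grid $g'/4$ and has magnitude at most $|\Sigma|+ng'\le2^{p-2}g'$. So $s\oplus\Delta$ is exact. ∎

We next show that the grid descends far enough. An input is *settled* if it is on grid $g$. By Property 3, settled inputs stay settled. A muted input is not settled at the start of its phase, because $0<|x_i|<g$.

A step *stalls* if $g'>\max(2^{-w}\tau,\varphi)$. By (1) this requires $s\ne0$, so no step of the second pass stalls.

**Lemma 7.**

*(i) After a step stalls, $\Sigma\ne0$ and $ng\le|\Sigma|$ for the rest of the execution.*

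*(ii) A pass in which no step stalls ends with all inputs settled and $h_i=x_i$ for all $i$.*

*Proof.* In a step that stalls, $0<g'\le2^{4-p}|\mathrm{Tok}(s)|\le2^{5-p}|s|$. By (2),

$$|\Sigma|\ge|s|-n\rho\ge(2^{p-5}-2^{p-6})g'\ge ng'>0 .$$

The grid never increases, so (i) follows.

For (ii), consider a phase that begins with some input unsettled. We claim that after its first $K$ steps, $g\le2K|t_i|$ for some input $x_i$ that was unsettled when the phase began.

**Case 1: some unsettled $x_i$ is not muted.** Then $g\le K|t_i|$ from the start.

**Case 2: every unsettled input is muted.** By Lemma 5, each muted input has $e_{ik}\ne0$ for at most one $k$. Since $K-1>n$, there is a step $k\le K-1$ with $e_{ik}=0$ for all muted inputs. After this step, Lemma 4(ii) gives $h_i=0$ for the muted inputs and $h_i=x_i$ for the others.

In step $k+1$, therefore, $\tau$ is at most the maximum of $2|t_i|$ over the muted inputs, so $\tau\le\varphi$. This step does not stall, so $g'\le\varphi$. Since $\varphi=2K|t_i|$ for some muted $x_i$, the claim holds.

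For the input given by the claim,

$$g\le4K\,\mathrm{ufp}(x_i)=2^{p+\kappa+1}\mathrm{ulp}(x_i).$$

Each of the last $J$ steps has $\varphi=0$, and hence $g'\le2^{-w}\tau\le2^{-w}g$. As $wJ\ge w+J-1=p+\kappa+1$, the phase ends with $g\le\mathrm{ulp}(x_i)$. Thus $x_i$ is settled.

After $n$ phases all inputs are settled. The last step has $e_i=x_i$, so $h_i=x_i$ by Lemma 4(ii). ∎

**Theorem 1.** *Let $x_1,\dots,x_n\in\mathbb F$. Suppose that*

*(i) $2\le n\le2^{p-8}-2$, and*

*(ii) every addition and subtraction is faithfully rounded.*

*Then $\Delta_0+\dots+\Delta_m=\Sigma$, and FaithfulSum returns $\mathrm{RD}(\Sigma)$ or $\mathrm{RU}(\Sigma)$. It uses $O(n^3)$ additions, subtractions and scalings, or $O(pn^3)$ additions and subtractions alone, with absolute implied constants.*

*The same holds in a format with gradual underflow and largest finite number $\Omega$, provided that $\max_i|x_i|\le2^{-3p}\Omega$.*

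*Proof.* Let $g_k$ be the grid after $k$ steps of the second pass, and put $S_k=\Delta_0+\dots+\Delta_k$. By Lemma 6, $S_k$ is the value of $\sum_ih_i$ at that time. Hence

$$S_k\text{ is on grid }g_k/4,\qquad|\Sigma-S_k|\le ng_k.\tag{3}$$

Lemma 7(ii), applied to the second pass, gives $S_m=\Sigma$.

**Case 1: no step of the first pass stalls.** That pass ends with all inputs settled and $h_i=x_i$. No input is muted afterwards, so $\Delta_1=\dots=\Delta_m=0$. The output is $\Delta_0=\Sigma$.

**Case 2: some step stalls.** Then $\Sigma\ne0$ and $ng_k\le|\Sigma|$ for all $k$. Put $\gamma_k=\min(g_k/4,\mathrm{ulp}(\Sigma))$. This is a nonincreasing sequence of grids. Since $n\le2^{p-2}$ and $|\Sigma|<2^p\mathrm{ulp}(\Sigma)$, we have $ng_k\le2^p\gamma_k$. We prove by downward induction that

$$S_k+y_k\in I_{\gamma_k}(\Sigma).\tag{4}$$

For $k=m$ the left side is $\Sigma$. Assume (4) for some $k\ge1$, and write $\gamma=\gamma_{k-1}$. Property 3 gives $S_{k-1}+(\Delta_k+y_k)\in I_\gamma(\Sigma)$. Since $S_{k-1}$ is on grid $\gamma$,

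$$\Delta_k+y_k\in I_\gamma(\Sigma-S_{k-1}).$$

The endpoints of this interval are on grid $\gamma$. So is $ng_{k-1}$, and therefore (3) bounds their magnitudes by $ng_{k-1}\le2^p\gamma$. They are floats by Property 2. By Property 1, $y_{k-1}$ lies in the same interval, which is (4) for $k-1$.

Taking $k=0$ gives $\Delta_0+y_0\in I_{\mathrm{ulp}(\Sigma)}(\Sigma)=[\mathrm{RD}(\Sigma),\mathrm{RU}(\Sigma)]$. The final addition stays in this interval by Property 1.

**Cost.** There are $2n$ phases. Each has $n$ calls of Scatter, costing $O(K)$ apiece, and $K+J=O(n)$ steps, costing $O(n)$ apiece. Every scaling is by $2^j$ with $0\le j\le2p$.

**Bounded formats.** Let $\omega$ be the least positive subnormal number. In an additive program all values are multiples of $\omega$. Barring overflow, a multiple of $\omega$ has the same faithful roundings in the bounded format as in $\mathbb F$.

It remains to exclude overflow. With $\mu=\max_i|x_i|$, we have $|t_i|\le2\mu$, $g\le4\mu$ and $|h_i|\le5\mu$. The arguments passed to Tok, Cut, Less and Geq by Max, Min, Round and the routines of this section are then at most $2^{2p-8}\mu$ in magnitude. No value inside such a call exceeds $2^{p+3}$ times its largest argument. All remaining values are at most $2^{2p}\mu$. So every value is at most $2^{3p}\mu$. ∎

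In binary64, the theorem covers up to $2^{45}-2$ operands of magnitude at most $2^{864}$. In binary32, it covers up to $65534$ operands of magnitude at most $2^{55}$. Whatever the cancellation, the output has the sign of $\Sigma$, and it equals $\Sigma$ whenever $\Sigma$ is a float.

As an example, take the inputs $(1,\varepsilon,-1)$ with $\varepsilon$ a very small power of two. The first step settles $1$ and $-1$. The input $\varepsilon$ is muted, so it can be inflated to a grid unit in only one of the first $K$ steps. After any other of these steps, the residuals are $(0,\varepsilon,0)$ and $s=0$. The grid then falls at once to $2K\varepsilon$ or below.

## 5 Limits of Branch-Free Programs

FaithfulSum controls neither the signs of its comparisons nor the neighbor it returns, and it depends on $p$. It also avoids any two-output EFT. This section explains why such features are to be expected.

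Call a program *linear* if each instruction is $\circ(\alpha a+\beta b)$ with fixed real $\alpha,\beta$, where $a$ and $b$ are inputs or earlier results. Additive programs are linear. Let $\delta_j$ be the rounded result of instruction $j$ minus its exact argument. By induction, each value $v$ computed on input $\mathbf x$ satisfies

$$v=\ell_v(\mathbf x)+\sum_jc_{v,j}\,\delta_j.\tag{5}$$

Here the linear form $\ell_v$ and the coefficients $c_{v,j}$ depend only on the program. For additive programs all coefficients are integers.

*Ideal stochastic rounding* sends $r\notin\mathbb F$ to $\mathrm{RU}(r)$ with probability $(r-\mathrm{RD}(r))/(\mathrm{RU}(r)-\mathrm{RD}(r))$, and otherwise to $\mathrm{RD}(r)$, using fresh randomness each time. Every $\delta_j$ then has mean zero given the past. Taking expectations in (5) gives the next lemma.

**Lemma 8.** *In a linear program, $v$ has mean $\ell_v(\mathbf x)$ under ideal stochastic rounding. In particular, $\ell_v(\mathbf x)$ is a convex combination of the values that $v$ takes in the executions on $\mathbf x$.*

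Products and constants do not escape this constraint, because on small inputs a general program can imitate a linear one.

**Lemma 9.** *For every general program $P$ there are a partition of its values into frozen and live ones, and a linear program $P'$ with a value $v'$ for each live $v$, with the following property. Fix an execution of $P'$ on an input $\mathbf x$. For all sufficiently small powers of two $\lambda$, there is an execution of $P$ on $\lambda\mathbf x$ in which*

*(i) each frozen value equals a fixed nonzero constant, and*

*(ii) each live value $v$ equals $\lambda v'+O(\lambda^2)$.*

*Proof.* Fix an execution of $P$ on the zero input, and let $v_0$ be the value of $v$ in it. Call $v$ frozen if $v_0\ne0$. Inputs are live. A zero constant is live, with $v'=0$. We construct $P'$ and the execution one instruction at a time, keeping each frozen $v$ equal to $v_0$.

A nonzero float is a faithful rounding of $r$ exactly when $r$ lies strictly between that float's two neighbors. This is an open condition on $r$. Consider $v=\circ(ab+c)$; other signs are treated alike.

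**Case 1: $a_0b_0+c_0\ne0$.** Then $v$ is frozen. The exact argument tends to $a_0b_0+c_0$ as $\lambda\to0$, so $v_0$ is a permitted rounding for small $\lambda$.

**Case 2: $a_0b_0+c_0=0$ and $c_0\ne0$.** All three operands are frozen, so $v=0$. Put $v'=0$.

**Case 3: $a_0b_0=c_0=0$.** Put $r'=a_0b'+c'$ if $a$ is frozen, $r'=b_0a'+c'$ if $b$ is frozen, and $r'=c'$ if neither is. Let the instruction of $P'$ be $v'=\circ(r')$. The exact argument in $P$ is $\lambda r'+O(\lambda^2)$. If $r'\ne0$, then $\lambda v'$ is a permitted rounding for small $\lambda$. If $r'=0$, then $v'=0$ and either rounding is $O(\lambda^2)$. ∎

Say that a program with outputs $x,y$ *handles* $(a,b)$ if the following holds for every $e\in\mathbb Z$ and every execution on $(2^ea,2^eb)$: the output $x$ is a faithful rounding of the sum of the inputs, and $x+y$ equals that sum. Apart from overflow, the sufficient conditions in [1, 6, 7] are invariant under such scaling.

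**Theorem 2.** *Let $P$ be a general program over $\mathbb F$, and let $a,b\in\mathbb F$. Suppose that*

*(i) $P$ handles $(1,1)$ and $(1,-1)$, and*

*(ii) $P$ handles $(a,b)$.*

*Then $a+b-\mathrm{RD}(a+b)$ and $a+b-\mathrm{RU}(a+b)$ are both floats, and FastTwoSum with the larger-magnitude operand first handles the pair. In particular, no general program handles all pairs.*

*Proof.* The outputs of $P$ on $(\lambda,\lambda)$ are $2\lambda$ and $0$, so both outputs are live. Take any execution of $P'$ on a pair that $P$ handles. Divide the outputs given by Lemma 9 by $\lambda$ and let $\lambda\to0$. This shows that $x'$ is a faithful rounding of the sum and that $x'+y'$ equals the sum.

By Lemma 8 and (i), $\ell_{x'}(1,1)=2$ and $\ell_{x'}(1,-1)=0$. Therefore $\ell_{x'}(a,b)=a+b$.

If $a+b\in\mathbb F$, both errors are zero. Otherwise Lemma 8 forces both neighbors of $a+b$ to occur as values of $x'$. The two errors then occur as values of $y'$, so they are floats.

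When the larger operand comes first, the second operation of FastTwoSum is exact under all faithful roundings [7, Lemma 2]. The third operation then rounds one of these two errors, so it is exact as well.

Finally, the pair $(1,2^{-2p})$ has upward error $-(2^{p+1}-1)2^{-2p}$, which is not a float. ∎

The last pair has exponent difference $2p$, one more than the largest admitted in [1].

The argument about $x'$ does not use the second output. It also shows that a general program that is faithful on all sums $a+b$ must return both neighbors on some inputs. Hence Theorem 1 cannot be strengthened to make the output a prescribed rounding of $\Sigma$ in every execution.

We now turn to the dependence on $p$. Inputs have *depth* $0$, and a result has depth one more than its deeper operand.

**Theorem 3.** *Let $n\ge3$, and let an additive program over $\mathbb F$ have inputs $x_1,\dots,x_n$ and output $z$. If $|z-\Sigma|<|\Sigma|$ in every execution on every input with $\Sigma\ne0$, then $z$ has depth greater than $p$.*

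*Proof.* Suppose not. Delete unused instructions, so that all depths are at most $p$, and set $x_4=\dots=x_n=0$. Let $\varepsilon=2^{-p^2-2p-1}$, and consider the inputs

$$A=(\varepsilon,1,-1),\qquad B=(1,\varepsilon,-1).$$

In any execution on $A$ or $B$, a value of depth $d$ is either *small*, meaning a multiple of $\varepsilon$ of magnitude at most $2^d\varepsilon$, or *large*, meaning of magnitude at least $2^{-pd}$. This follows by induction on $d$:

- Two small operands give a small result, which is exact by Property 2.
- A small and a large operand give an exact argument of magnitude at least $2^{-p(d-1)-1}$, and hence a large result.
- Two large operands are multiples of $2^{1-pd}$, so they give zero or a large result.

We record two consequences. A small nonzero result has two small operands. And the two possible results of an inexact instruction differ by at least $2^{1-p-p^2}$, which exceeds $2^{p+1}\varepsilon$.

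Call a value *quiet* if it is small in every execution on $A$ and on $B$. Let $v$ be quiet, and write $\ell_v=\alpha x_1+\beta x_2+\gamma x_3$. The coefficients are integers of magnitude at most $2^p$. By Lemma 8, $|\ell_v(A)|$ and $|\ell_v(B)|$ are at most $2^p\varepsilon$. This forces $\beta=\gamma$ and $\alpha=\gamma$. Call the common coefficient $\alpha_v$.

We claim that $v=\alpha_v\varepsilon$ in every execution on $A$ or $B$. If not, then by (5) some execution has an inexact instruction $j$ with $c_{v,j}\ne0$. Follow that execution up to instruction $j$, round it either way, and continue with ideal stochastic rounding. By (5), the two resulting means of $v$ differ by more than $|c_{v,j}|2^{p+1}\varepsilon\ge2^{p+1}\varepsilon$. But both lie in $[-2^p\varepsilon,2^p\varepsilon]$, since $v$ is quiet. This proves the claim.

The output satisfies $0<z<2\varepsilon$, so it is quiet and $\alpha_z\ne0$. Let $v$ be the earliest quiet value with $\alpha_v\ne0$. It is not an input, because its three coefficients are equal and nonzero. By the claim it is always small and nonzero, so both of its operands are quiet. Since $\alpha_v$ is the sum or difference of their coefficients, one of those is nonzero. This contradicts the choice of $v$. ∎

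For fixed $n\ge3$ and $p\to\infty$, Theorems 1 and 3 show that the shortest additive program for faithful summation over $\mathbb F$ has $\Theta(p)$ instructions.

## 6 Applications of Faithful Summation

The error of a product is a float under every faithful rounding. To recall why, let $a,b\ne0$ and $g=\mathrm{ulp}(a)\,\mathrm{ulp}(b)$. Then $ab-\circ(ab)$ is on grid $g$ and has magnitude less than $\mathrm{ulp}(ab)\le2^pg$. One multiplication and one FMA therefore write $ab$ exactly as a sum of two floats.

Repeating this writes a monomial of degree $d$ with a coefficient in $\mathbb F$ as a sum of $2^d$ floats. Theorem 1 applies to the resulting list.

**Corollary 1.** *Let $f$ be a polynomial with coefficients in $\mathbb F$ whose terms have degrees $d_1,\dots,d_k$, and put $N=\sum_j2^{d_j}$. If $2\le N\le2^{p-8}-2$, then a general program over $\mathbb F$ with $O(N^3)$ instructions returns a faithful rounding of $f(\mathbf x)$ for every input and every execution. For a dot product of length $n$, one may take $N=2n$.*

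Within this size bound, the program returns zero exactly when $f(\mathbf x)=0$ and otherwise returns the correct sign. This covers the small determinants used in geometric predicates.

The constraint of Lemma 8 also has a positive use.

**Corollary 2.** *Under the hypotheses of Theorem 1 or Corollary 1, suppose that every operation uses ideal stochastic rounding. Then the output has exactly the distribution of one ideal stochastic rounding of the exact result.*

*Proof.* FaithfulSum is linear, and it returns $1$ on each unit vector. By Lemma 8 its linear form is $x_1+\dots+x_n$, so its output has mean $\Sigma$. There is only one distribution on $\{\mathrm{RD}(\Sigma),\mathrm{RU}(\Sigma)\}$ with that mean. For a polynomial, condition on the list of floats produced by the products, whose sum is always $f(\mathbf x)$. ∎

## 7 Related Work

**Two-term transformations.** Boldo, Graillat and Muller [6], Jeannerod and Zimmermann [7], and Park, Lim and Nagarakatte [1] analyze FastTwoSum under faithful rounding, and [6] also treats 2Sum. These works concern particular algorithms. Theorem 2 bounds what any general program can do on a scale-invariant domain.

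**Summation with tests.** Priest [4] computes exact expansions of sums assuming only faithful arithmetic, but he uses comparisons and branches. AccSum, by Rump, Ogita and Oishi [5], returns a faithful sum under round-to-nearest using a data-dependent loop. OddSum and OddDot, by Park, Chang, Lim and Nagarakatte [2], obtain correct rounding under round-to-odd, also with data-dependent control. All of these are far more economical than FaithfulSum. The point of Theorem 1 is that neither tests nor knowledge of the rounding mode is needed.

**Summation without tests.** Graillat, Jézéquel and Picot [8] analyze compensated summation under directed rounding, with relative error bounds that grow with the condition number. The accumulation networks of Zhang and Aiken [14] assume round-to-nearest.

**Impossibility results.** Demmel, Dumitriu, Holtz and Koev [9] show that $a+b+c$ cannot be evaluated accurately when the inputs are real and each operation may commit an arbitrary small relative error. Theorem 1 shows that this obstruction disappears under faithful binary rounding, even with adversarial choices and no branches. Kornerup, Lefèvre, Louvet and Muller [10] show that, with unbounded exponents, round-to-nearest additions alone cannot always produce the nearest float to a three-term sum. The proof of Theorem 3 shares with [9, 10] the use of widely separated scales and exact cancellations.

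**Borrowed techniques.** Exact accumulation on a descending sequence of grids comes from AccSum [5], and Ext is the first half of its ExtractScalar. The shift by three times a power of two is classical; see [11]. Tok adapts Veltkamp's splitting and the related computations of ufp discussed in [12]. The conditional mean-zero property of stochastic rounding errors is standard [13]. Lemma 9 is a rounded analogue of extracting the linear part of an arithmetic circuit [15]. To our knowledge, the comparisons of Lemma 3, the scattering argument, and the use of stochastic rounding to rule out EFTs are new.

## 8 Conclusion and Future Work

Under arbitrary faithful rounding and with unbounded exponents, the classical two-output EFT cannot be made unconditional by any straight-line program of additions, multiplications and FMAs. Its main purpose can nevertheless be achieved. For up to $2^{p-8}-2$ operands, additions and subtractions alone produce a faithfully rounded sum, with a number of operations independent of the exponent range.

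Three questions remain. We do not know whether the cubic dependence on $n$ is necessary. We have not removed the upper bound on $n$. And it would be useful to find short programs for three or four operands, since our construction makes no attempt to minimize constants.
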